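# Robust balanced optimization: a short proof of the factor 2 threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** In a robust balanced optimization problem, the elements of a ground set carry cost-vectors, and one seeks a feasible subset whose largest coordinate range is as small as possible. Ficker, Spieksma and Woeginger showed that a polynomial time feasibility oracle yields a 2-approximation. They also showed that this factor is optimal for six standard problems, if the dimension is part of the input and P ≠ NP. For the assignment problem with sum costs they obtained the lower bound 4/3. We give a short, self-contained proof of these results. The six lower bounds follow from one labeling lemma. For sum costs we give a reduction that is easier to verify and that, under the same assumptions, excludes every constant factor below 2.

**Keywords** Balanced optimization · Assignment problem · Sum costs · Inapproximability

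**Mathematics Subject Classification** 90C27

## 1 Introduction

Consider a square matrix whose entries $\mathbf c(i,j)$ are $d$-dimensional vectors. An assignment selects one entry in each row and each column. In every coordinate the selected values span an interval, and the length of the longest of these $d$ intervals is the *imbalance* of the assignment. The robust balanced assignment problem is to minimize this quantity; each coordinate can be read as one cost scenario. The matrix has *sum costs* if every entry is the sum of a vector attached to its row and a vector attached to its column.

The same objective makes sense for trees, paths, cuts and other structures. The main result of Ficker et al. (2018a) is that a large family of such problems can be approximated within a factor 2, and that for many of them no better factor is possible unless P = NP. The purpose of this paper is to prove that result with little effort, and to include the case of sum costs in it.

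### 1.1 Related literature

Balanced optimization with scalar costs goes back to Martello et al. (1984). Kamura and Nakamori (2014) study the assignment problem with vector sum costs. The closest work is Ficker et al. (2018a), whose framework we use. That article contains three separate reductions from Independent Set: for uniform set systems, for assignments, and for assignments with sum costs. For four more hardness theorems it refers to a research report (Ficker et al. 2018b). We take three things from the article: the approximation algorithm, the encoding of a graph by signed incidence vectors, and the use of additional rows and columns controlled by an additional coordinate.

Our other tools are classical. Threshold algorithms based on the triangle inequality are developed by Hochbaum and Shmoys (1986), and Arkin and Hassin (2000) study covering problems with a diameter objective. The graph with one triangle per clause comes from the clique reduction of Karp (1972). Gabow et al. (1976) use a chain of clauses for paths with forbidden pairs, and Darmann et al. (2011) treat trees, matchings and paths with conflicts. Choosing one element from each of several groups is known in robust optimization as representatives selection (see Kasperski et al. 2015), and its embeddings into paths, trees and cuts are folklore. Finally, the representation of paths by assignments in a matrix with zero diagonal is standard (see Hoffman and Markowitz 1963).

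### 1.2 Our results

We prove the following, with the dimension $d$ being part of the input. Numbers in parentheses refer to Ficker et al. (2018a).

- Every problem with a polynomial time feasibility oracle has a polynomial time 2-approximation algorithm (their Theorem 2); see Sect. 3. This argument is not new and is included for completeness.
- For uniform set systems, assignment, spanning tree, $s,t$-cut, connecting path and Horn-SAT, it is NP-hard to distinguish imbalance at most 1 from imbalance at least 2 (their Theorems 3–8 and Corollaries 1–2); see Sect. 4.
- For assignment with sum costs and every fixed integer $L\ge2$, it is NP-hard to distinguish imbalance at most $1+1/L$ from imbalance at least 2; see Sect. 5. The case $L=2$ gives the known bound $4/3$ (their Theorem 10 and Corollary 3). Larger values of $L$ close the gap between $4/3$ and $2$ left in that article, which to our knowledge is new.

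There are two simplifications. In Sect. 4, costs are defined and analyzed only once, and each problem needs just a few lines in which no costs occur. We claim no novelty for the individual graphs and the formula used there. In Sect. 5, a single linear formula replaces the four-block matrix and the case-by-case cost definitions of the earlier reduction. The only external result we use is the NP-completeness of 3SAT.

## 2 The framework

An instance consists of a finite ground set $X$, a nonempty system of nonempty *feasible* subsets of $X$, and a cost-vector $\mathbf c(x)\in\mathbb Q^d$ for each $x\in X$. The imbalance of a set $Y\subseteq X$ is its diameter in the maximum norm:

$$\Delta_{\max}(Y)=\max_{1\le k\le d}\Big(\max_{y\in Y}c_k(y)-\min_{y\in Y}c_k(y)\Big)=\max_{x,y\in Y}\|\mathbf c(x)-\mathbf c(y)\|_\infty .$$

We write OPT for the smallest imbalance of a feasible set. A problem belongs to the framework if it has a polynomial time *feasibility oracle*. On input $Y\subseteq X$, the oracle returns a feasible subset of $Y$ or reports that there is none. The six problems of interest are as follows.

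| Problem | Ground set | Feasible sets |
|---|---|---|
| $q$-Uniform set system | any finite set | sets of $q$ elements ($q$ is part of the input) |
| Assignment | entries of a square matrix | assignments |
| Spanning tree | edges of a graph | spanning trees |
| $s,t$-Cut | edges of a graph | cuts separating $s$ from $t$ |
| Connecting path | arcs of a directed graph | paths from $s$ to $t$ |
| Horn-SAT | all literals over the variables of a Horn formula | the true literals of a satisfying truth assignment |

A Horn formula is a conjunction of clauses with at most one positive literal each. One may also declare all supersets of feasible sets to be feasible. This does not affect OPT, since adding elements never lowers the imbalance.

## 3 An algorithm for robust balanced optimization problems

The following is essentially Algorithm 3 of Ficker et al. (2018a). Let $B(x,r)=\{y\in X:\|\mathbf c(y)-\mathbf c(x)\|_\infty\le r\}$.

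**Algorithm 1** For each $x\in X$, find the smallest ball $B(x,r)$ that contains a feasible set, and record the set that the oracle returns for this ball. Output a recorded set of least imbalance.

**Theorem 1** *For every problem in the framework, Algorithm 1 is a polynomial time 2-approximation algorithm.*

*Proof* Each center has at most $|X|$ different balls, and they are nested. With binary search, $O(|X|\log|X|)$ oracle calls suffice in total.

If $x$ belongs to an optimal set, then $B(x,\mathrm{OPT})$ contains that set. Hence the set recorded for $x$ lies in $B(x,\mathrm{OPT})$. By the triangle inequality, its imbalance is at most $2\,\mathrm{OPT}$. □

## 4 The hardness of robust balanced optimization problems

All our lower bounds start from the same problem.

**Problem:** INDEPENDENT TRANSVERSAL (IT)
**Instance:** A graph $G=(V,E)$ and a partition of $V$ into triangles $V_1,\dots,V_z$.
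**Question:** Does $G$ have an independent set of $z$ vertices?

Such a set is necessarily a *transversal*, that is, it has exactly one vertex in each $V_i$. IT is NP-hard by the textbook reduction from 3SAT. Take one vertex for each occurrence of a literal, and join two occurrences if they lie in the same clause or are complementary. An independent transversal is then a consistent choice of one literal per clause.

Give each vertex $v$ its signed incidence vector $\mathbf a(v)\in\{-1,0,1\}^E$. In the coordinate of an edge $e$, one end of $e$ has value $1$, the other end has value $-1$, and all other vertices have value $0$. Thus:

$(*)$ *A set $S\subseteq V$ is independent if and only if no coordinate takes both values $1$ and $-1$ on the vectors $\mathbf a(v)$, $v\in S$.*

### 4.1 A labeling lemma

**Lemma 1** *Suppose that some elements of $X$ are labeled by vertices of $G$, with repetitions allowed, in such a way that*

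*(i) every feasible set carries at least $z$ different labels, and*

*(ii) for every transversal $T$, some feasible set carries no label outside $T$.*

*Give cost $\mathbf a(v)$ to the elements labeled $v$, and cost $\mathbf 0$ to the unlabeled elements. Then $\mathrm{OPT}\le1$ if the IT instance has answer YES, and $\mathrm{OPT}\ge2$ otherwise.*

*Proof* By $(*)$, a set has imbalance at most 1 if its labels are independent, and imbalance 2 otherwise. If the answer is YES, then (ii) gives a feasible set with independent labels. If the answer is NO, then by (i) no such set exists. □

### 4.2 The six problems

**Theorem 2** *For each of the six problems of Sect. 2, with $d$ part of the input, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}\ge2$. This holds even for cost-vectors in $\{-1,0,1\}^d$.*

*Proof* For each problem we give a labeled instance, constructible in polynomial time, and then check (i) and (ii) in that order.

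*Uniform set system.* Let $X=V$ and $q=z$, and label each vertex by itself. Every feasible set has $z$ labels, and $T$ is feasible.

*Assignment.* Take a square matrix with rows indexed by $V$, and put label $v$ on the first $z$ entries of row $v$. Every assignment gives the first $z$ columns to $z$ different rows. Some assignment gives them to the rows in $T$.

*Connecting path and spanning tree.* Take nodes $s=w_0,w_1,\dots,w_z=t$. For each $i$ and each $v\in V_i$, add a path of two arcs from $w_{i-1}$ to $w_i$ through a new node, and label its first arc $v$. For spanning trees, ignore the directions. Every edge set that connects $s$ to $t$ carries a label from each $V_i$. The unlabeled arcs and the arcs with labels in $T$ together form a spanning tree, which contains a directed path from $s$ to $t$.

*Cut.* Join $s$ and $t$ by $z$ internally disjoint paths of three edges, and label the edges of the $i$-th path by the three vertices of $V_i$. Every $s,t$-cut meets all $z$ paths. The edges with labels in $T$ form an $s,t$-cut.

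*Horn-SAT.* Take the formula $\bigwedge_{i=1}^z\bigvee_{v\in V_i}\bar x_v$, and put label $v$ on the literal $\bar x_v$. Every satisfying truth assignment makes a literal true in each of the $z$ clauses. Setting $x_v$ to false exactly for $v\in T$ satisfies the formula. □

**Corollary 1** *These six problems are NP-hard. Unless P = NP, none of them has a polynomial time approximation algorithm with ratio below 2.*

*Proof* On the instances above, such an algorithm returns a set of imbalance less than 2 exactly when the IT instance has answer YES. □

## 5 A special case of the assignment problem: sum costs

With sum costs, all assignments have the same total cost-vector. A large entry that signals the choice of a vertex must therefore be compensated by other entries. We spread this compensation over $L$ small entries.

**Theorem 3** *Fix an integer $L\ge2$. For the robust balanced assignment problem with sum costs, with $d$ part of the input, it is NP-hard to distinguish $\mathrm{OPT}\le1+1/L$ from $\mathrm{OPT}\ge2$.*

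*Proof* Given an instance of IT, we build a matrix of order $L|V|+z$ with costs of dimension $|E|+1$. For each $v\in V$ and $r=1,\dots,L$, let

$$\mathbf p(v,r)=\Big(\frac rL\,\mathbf a(v),\ r\Big),$$

and create a row $(v,r)$ of cost $\mathbf p(v,r)$ and a column $(v,r)$ of cost $-\mathbf p(v,r)$. Add $z$ *source rows* of cost $(\mathbf 0,L+1)$ and $z$ *sink columns* of cost $(\mathbf 0,0)$. We call the columns $(v,L)$ the *top columns*.

Suppose that $T$ is an independent set of $z$ vertices. For $v\notin T$, assign each row $(v,r)$ to column $(v,r)$. Give each $v\in T$ its own source row and its own sink column, and call the latter $(v,0)$. Assign this source row to column $(v,L)$, and each row $(v,r)$ to column $(v,r-1)$. The result is an assignment whose entries have the costs

$$(\mathbf 0,0),\qquad(-\mathbf a(v),1),\qquad(\mathbf a(v)/L,\,1)\qquad\text{with }v\in T.$$

The last coordinate has range 1. By $(*)$, the values in any other coordinate lie in $[-1,1/L]$ or in $[-1/L,1]$. Hence $\mathrm{OPT}\le1+1/L$.

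Conversely, consider an assignment of imbalance less than 2. There are $3z$ top columns and only $z$ source rows, so some top column is assigned to a row $(v,r)$. This entry has last coordinate $r-L\le0$. A source row has last coordinate at least 2 in every column that is not a top column. Therefore all source rows are assigned to top columns, and the assignment contains the costs $(-\mathbf a(v),1)$ for $z$ different vertices $v$. By $(*)$, these vertices are independent. □

**Corollary 2** *The robust balanced assignment problem with sum costs is NP-hard. Unless P = NP, it has no polynomial time $\rho$-approximation algorithm for any constant $\rho<2$.*

*Proof* Apply Theorem 3 with $L$ so large that $\rho(1+1/L)<2$. □

*Remark 1* The gap of Theorem 2, namely 1 versus 2 with integer costs, is not hard for sum costs unless P = NP. Indeed, the average $\boldsymbol\mu$ of the selected cost-vectors is the same for all assignments. With integer costs, the imbalance is at most 1 exactly when every selected entry satisfies $c_k(i,j)\in\{\lfloor\mu_k\rfloor,\lfloor\mu_k\rfloor+1\}$ for all $k$. One bipartite matching computation decides whether such an assignment exists. This is why sum costs need a construction of their own.

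## 6 Conclusion

The factor 2 comes from the triangle inequality, and its optimality comes from property $(*)$. A labeling carries this property to six standard problems, and a chain of $L$ small steps carries it to sum costs. If the dimension is part of the input and P ≠ NP, then 2 is the best constant approximation ratio achievable in polynomial time for all seven problems. We have not revisited the results of Ficker et al. (2018a) on fixed dimension, 2SAT and three-dimensional assignment, which are independent of this theorem.

## References

Arkin EM, Hassin R (2000) Minimum-diameter covering problems. Networks 36(3):147–155

Darmann A, Pferschy U, Schauer J, Woeginger GJ (2011) Paths, trees and matchings under disjunctive constraints. Discrete Appl Math 159(16):1726–1735

Ficker AMC, Spieksma FCR, Woeginger GJ (2018a) Robust balanced optimization. EURO J Comput Optim 6:239–266

Ficker AMC, Spieksma FCR, Woeginger GJ (2018b) Robust balanced optimization. KU Leuven, FEB Research Report KBI_1802

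Gabow HN, Maheshwari SN, Osterweil LJ (1976) On two problems in the generation of program test paths. IEEE Trans Softw Eng 2(3):227–231

Hochbaum DS, Shmoys DB (1986) A unified approach to approximation algorithms for bottleneck problems. J ACM 33(3):533–550

Hoffman AJ, Markowitz HM (1963) A note on shortest path, assignment, and transportation problems. Naval Res Logist Q 10:375–379

Kamura Y, Nakamori M (2014) Modified balanced assignment problem in vector case: system construction problem. In: 2014 International Conference on Computational Science and Computational Intelligence, vol 2. IEEE, pp 52–56

Karp RM (1972) Reducibility among combinatorial problems. In: Miller RE, Thatcher JW (eds) Complexity of computer computations. Plenum, New York, pp 85–103

Kasperski A, Kurpisz A, Zieliński P (2015) Approximability of the robust representatives selection problem. Oper Res Lett 43(1):16–19

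Martello S, Pulleyblank WR, Toth P, de Werra D (1984) Balanced optimization problems. Oper Res Lett 3(5):275–278
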